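# Time Consistent Decisions with Finitely Many Coherent Risk Functionals: A Square Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Average Value-at-Risk can be evaluated backwards in time if its level changes with the information, but this takes a continuum of conditional risk functionals. We determine how many are really needed. We consider systems of $N$ coherent risk functionals on finite scenario trees, which depend only on the subtree ahead and not on the numbering of its branches. The system has to be time consistent: a preference shared by all $N$ functionals at all successors of a node is also shared at the node.

The main result is a dichotomy for law invariant, coherent risk functionals $\mathcal R$. A mixture of the expectation and the essential supremum needs at most two functionals, whatever the horizon. For every other $\mathcal R$ and every sufficiently small fixed accuracy, the number needed to approximate $\mathcal R$ on all $T$-stage trees with losses in $[0,1]$ is of exact order $\sqrt T$. Below this order, all functionals of all systems rank one and the same pair of losses opposite to $\mathcal R$, by a margin independent of $T$.

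For the Average Value-at-Risk at a fixed level in $(0,1)$ and $T\ge2$, the best attainable accuracy is of exact order $\min\{1,\sqrt T/N\}$.

**Keywords:** Risk Measures, Time Consistency, Scenario Trees, Lower Bounds
**Classification:** 90C15, 91G70, 60G42

## 1 Introduction

A decision maker who receives information in stages would like to discard a policy once it looks worse than another one in every conditional situation. Among the coherent risk functionals [1] which depend only on the distribution of the loss, just the expectation and the essential supremum permit this [12, 17].

Pflug and Pichler [14] circumvent this obstacle by letting the functional change with the information. Their decomposition of the Average Value-at-Risk [14, Lemma 22] can be written as

$$(1-\alpha)\,\mathsf{AV@R}_\alpha(Y)=\max_y\ \mathbb E\big[y\cdot \mathsf{AV@R}_{1-y}(Y|\mathcal F_t)\big],\tag{1}$$

where $y$ is $\mathcal F_t$-measurable, $0\le y\le1$ and $\mathbb Ey=1-\alpha$. The family of all levels is thus time consistent as a whole. One functional is too few, and a continuum is enough. How many does a decision maker need who accepts a small error? Can another family do better than the Average Values-at-Risk? Are some objectives, say expectiles or the Entropic Value-at-Risk, cheaper than others?

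This paper answers these questions for systems of coherent criteria which depend only on the subtree ahead, in the worst case over $T$-stage trees with bounded losses. Apart from mixtures of the expectation and the essential supremum, *every* law invariant, coherent objective needs of the order $\sqrt T$ criteria at small fixed accuracy. The lower bound assumes no particular form of the recursion which links the stages, not even its convexity. It is attained by discretizing the level in (1), so this decomposition is optimal up to constant factors.

### Relation to Other Work and Outline

The theorems of Kupper and Schachermayer [12] and Shapiro [17] concern one criterion and exact consistency. Iancu et al. [9] study approximations by one nested criterion. Beiglböck et al. [3] characterize nested compositions of law invariant functionals by adapted law invariance, and our systems are a vector valued counterpart of their coherent class. Restoring time consistency by passing to a vector of criteria is an idea found in Kováčová and Rudloff [11]. Exact and approximate recursions for finite families of statistics are studied by Rowland et al. [16].

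Interpolating the level in (1) is due to Chow et al. [6]. Their error bound for discounted problems is proportional to the mesh times the effective horizon. We use their scheme for the upper bounds. The main contribution here is the lower bound, which covers all systems and all objectives outside the exceptional class. We know of no earlier bound of this kind.

Hau et al. [8] show that minimization over policies cannot in general be interchanged with the maximum in (1), cf. also [7]. We evaluate and rank given policies, and no such interchange is used.

The obstruction which we find resembles the memory bounds for the coin problem by Braverman et al. [4, 5]. Lemma 8 below should be read as a martingale counterpart of the lower bound in [5], where the same exponent $1/3$ occurs.

**Outline of the paper.** Sections 2 and 3 introduce the setting and the interpolated decomposition. Section 4 attaches a dual process to every time consistent system. The main result is Theorem 9 in Section 5. Section 6 gives the sharp rate for the Average Value-at-Risk.

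## 2 Risk Functionals and Scenario Trees

Random variables represent losses. A functional is *coherent* if it is monotone, convex, positively homogeneous and translation equivariant, $\mathcal R(Y+c)=\mathcal R(Y)+c$. It is *version independent* (law invariant) if it depends only on the distribution. The objective $\mathcal R$ is always a version independent, coherent functional on $L^\infty$ of an atomless standard probability space.

For $0\le\alpha<1$ the Average Value-at-Risk is given by

$$(1-\alpha)\mathsf{AV@R}_\alpha(Y)=\max_{0\le\zeta\le1,\ \mathbb E\zeta=1-\alpha}\mathbb E\zeta Y=\min_{t\in\mathbb R}\ (1-\alpha)t+\mathbb E(Y-t)_+ .\tag{2}$$

The minimum is attained at an $\alpha$-quantile, cf. [15]. With $\mathsf{AV@R}_1:=\operatorname{ess\,sup}$, the map $\alpha\mapsto\mathsf{AV@R}_\alpha(Y)$ is continuous on $[0,1]$.

**Theorem 1** (Kusuoka's representation)**.** *There is a weakly compact set $\mathscr M$ of probability measures on $[0,1]$ such that*

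$$\mathcal R(Y)=\max_{\mu\in\mathscr M}\int\mathsf{AV@R}_\alpha(Y)\,\mu(\mathrm d\alpha).\tag{3}$$

*Proof.* See [13] and [10]. By continuity in $\alpha$, the representing set may be replaced by its closure. □

**Definition 2.** A *tree* of height $0$ is a real number. A tree of height $t\ge1$ is a finite family $X=(p_k,X_k)_k$, where the $p_k>0$ sum to one and the *successors* $X_k$ are trees of height $t-1$. The *shape* of a tree consists of its branching structure and its probabilities.

The trees of a given shape are the random variables on its leaves. This defines $\mathbb EX$, $\mathcal R(X)$ and linear combinations of trees of the same shape.

## 3 Time Consistent Systems of Risk Functionals

### 3.1 Definition of Time Consistent Systems

Inequalities between vectors are understood componentwise, and a constant added to a vector is added to each component.

**Definition 3.** A *time consistent system* of width $N$ and horizon $T$ assigns a vector $V(X)=(V^1(X),\dots,V^N(X))$ to every tree of height at most $T$, with the following properties:

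(i) COHERENCE: on each shape, every criterion $V^i$ is a coherent risk functional;

(ii) SYMMETRY: $V(X)$ does not change if the successors of a node are renumbered, together with their probabilities;

(iii) TIME CONSISTENCY: if $X$ and $X'$ have the same shape, then

$$V(X_k)\le V(X'_k)\ \text{ for all }k\quad\Longrightarrow\quad V(X)\le V(X').$$

The system *approximates $\mathcal R$ within $\varepsilon$* if $|V^1(X)-\mathcal R(X)|\le\varepsilon$ for all trees of height $T$ with values in $[0,1]$.

Property (iii) is the vector form of [14, Definition 25]. The criteria may depend on the height and the shape, and they need not be version independent. Every nested composition of version independent, coherent functionals, one for each stage, is a system of width one.

*Remark* 4. Suppose that $V$ approximates $\mathcal R$ within $\varepsilon$, and consider losses in $[0,1]$ on a fixed shape of height $T$. Replace the continuation of a policy, at any number of nodes, by one which is no worse in any of the $N$ criteria. By (iii), all these replacements together increase $\mathcal R$ by at most $2\varepsilon$.

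### 3.2 The Decomposition with Finitely Many Levels

Fix $N$ and define functions $H_X$ on $[0,1]$ recursively. For a leaf $x$ put $H_x(y):=yx$. For $X=(p_k,X_k)_k$ put

$$G_X(y):=\max\Big\{\sum_kp_kH_{X_k}(y_k):\ 0\le y_k\le1,\ \sum_kp_ky_k=y\Big\},$$

and let $H_X$ be the linear interpolation of $G_X$ on the grid $\{0,1/N,\dots,1\}$.

By induction, $H_X(0)=0$, $H_X(1)=\mathbb EX$, and $X\mapsto H_X(y)/y$ is coherent for $y>0$. Both steps of the recursion are monotone. Hence the criteria $H_X(j/N)/(j/N)$, $j=1,\dots,N$, form a time consistent system.

**Proposition 5.** *For a tree $X$ of height $t$ with values in $[0,1]$ and for $0\le y\le1$,*

$$0\le y\,\mathsf{AV@R}_{1-y}(X)-H_X(y)\le\frac{\sqrt t}{4N}.$$

*Proof.* By (2), the function $y\mapsto y\,\mathsf{AV@R}_{1-y}(X)$ is concave and satisfies the recursion without interpolation. This gives the first inequality.

For the second, translate so that $|X|\le1/2$ and put $\varphi_t(x):=\sqrt{x^2+t/(4N^2)}$. By (2) it suffices to show that

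$$H_X(y)\ge\mathbb E\zeta X-\tfrac12\varphi_t(y-\mathbb E\zeta)\tag{4}$$

for all $y$ and all random variables $0\le\zeta\le1$ on the leaves. This is clear for $t=0$. For $y\in\{0,1\}$ it holds at every height, even with $\varphi_0$ in place of $\varphi_t$.

For the induction step let $z_k$ be the conditional mean of $\zeta$ on the $k$-th successor, and $x:=y-\mathbb E\zeta$. Let $y_k$ be the projection of $z_k+x'$ onto $[0,1]$. By continuity we can choose $x'$, of the same sign as $x$ and with $|x'|\ge|x|$, such that $\sum p_ky_k=y$. Then $\sum p_k|y_k-z_k|=|x|$, and for each $k$ either $y_k\in\{0,1\}$ or $|y_k-z_k|\ge|x|$. Since $\varphi_{t-1}-\varphi_0$ is nonnegative and nonincreasing in $|x|$,

$$G_X(y)\ge\mathbb E\zeta X-\tfrac12\big(|x|+(\varphi_{t-1}-\varphi_0)(x)\big)=\mathbb E\zeta X-\tfrac12\varphi_{t-1}(x).$$

Finally, $H_X(y)$ is the mean of $G_X$ at a random grid point with mean $y$ and variance at most $1/(4N^2)$. Concavity of the square root gives (4). □

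## 4 The Dual Process of a Time Consistent System

In (1), the relevant level moves randomly along the tree. This section shows that every time consistent system has a similar process, and that it can move only slowly if the system is narrow. Throughout, $V$ is a system of width $N$, and all trees have height at most its horizon.

A *coin tree* of length $n$ has $n$ fair binary stages with outcomes $\xi_1,\dots,\xi_n\in\{\pm1\}$. They are followed by a final stage with $d$ equally likely leaves, where $d$ is fixed. For $|h|\le1$, let $X^{(h)}$ be the tree with the two equally likely successors $(1-h\xi)X$, $\xi=\pm1$. Repeating this operation $k$ times gives

$$X^{(h,k)}=X\cdot\prod_{s=1}^k(1-h\xi_s).$$

**Lemma 6.** *Let $X$ be a coin tree.*

*(i) If $\bar X$ is a convex combination of renumbered copies of $X$, then $V(\bar X)\le V(X)$. Moreover, $\mathbb EX\le V^i(X)\le\max X$.*

*(ii) If $|g|\le h\le1$, then $V(X^{(g,k)})\le V(X^{(h,k)})$.*

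*Proof.* The first assertion follows from convexity and symmetry. The average of all renumbered copies is $\mathbb EX$, and the upper bound is monotonicity. For $k=1$, (ii) holds because $X^{(g)}$ is a convex combination of $X^{(h)}$ and its renumbered copy $X^{(-h)}$. Induction, using time consistency and homogeneity, gives the general case. □

We write $\mathsf E$ for the expectation of auxiliary processes, to distinguish it from the expectation $\mathbb E$ on the tree. Further, $\mathsf E_s$ is the conditional expectation at time $s$, and $\Delta M_s:=M_{s+1}-M_s$.

**Proposition 7** (Dual process)**.** *Let $A$ be a coin tree of length $n$, let $B$ be one of length $0$, and fix $h\in[0,1]$ and an index $i$. There is a process $(\xi_s,J_s)_{s=1}^n$ with values in $\{\pm1\}\times\{1,\dots,N\}$ such that, with $J_0:=i$ and in its natural filtration,*

*(i) $V^{J_s}(A_{\xi_1\dots\xi_s})$ is a submartingale, where $A_{\xi_1\dots\xi_s}$ is the subtree reached at time $s$;*

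*(ii) the process $r_s:=-V^{J_s}(B^{(h,n-s)})$ satisfies*

$$\mathsf E_s\Delta r_s\ge h\,\big|\mathsf E_s(\xi_{s+1}r_{s+1})\big|.\tag{5}$$

*Proof.* It suffices to construct one transition. Let $X$ be the current subtree of $A$, let $i$ be the current index, and put $F:=B^{(h,n-s-1)}$. Define vectors indexed by $(\xi,j)$,

$$a(\xi,j):=V^j(X_\xi)-V^i(X),\qquad b_g(\xi,j):=(1-g\xi)V^j(F)-V^i(F^{(h)}).$$

We need a probability vector $\pi$ with $\langle\pi,a\rangle\ge0$, $\langle\pi,b_h\rangle\le0$ and $\langle\pi,b_{-h}\rangle\le0$.

Suppose that there is none. By the minimax theorem, some convex combination of $-a$, $b_h$ and $b_{-h}$ is strictly positive. Thus $\lambda a+c\le\nu b_g$ for some $\lambda,\nu\ge0$, $c>0$ and $|g|\le h$. The two sides are the values of $V$ at the successors of the trees

$$\lambda\big(X-V^i(X)\big)+c\qquad\text{and}\qquad\nu\big(F^{(g)}-V^i(F^{(h)})\big).$$

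Time consistency gives $c\le\nu\big(V^i(F^{(g)})-V^i(F^{(h)})\big)$. This contradicts Lemma 6(ii). □

The coins of the dual process need not be fair. What matters is that $r_s$ takes at most $N$ values at each time. For an adapted process $(M_s)_{s=0}^n$ on a finite filtered probability space, define its total variation and total drift by

$$\operatorname{tv}(M):=\sum_{s<n}\mathsf E|\Delta M_s|,\qquad\operatorname{dr}(M):=\sum_{s<n}\mathsf E|\mathsf E_s\Delta M_s|.$$

**Lemma 8** (Processes with few values)**.** *If $M$ stays in an interval of length one and $M_s$ takes at most $N_s$ values, then*

$$\operatorname{tv}(M)^3\le\big(1+2\operatorname{dr}(M)\big)^2\sum_{s<n}N_s .$$

*Proof.* Put $\beta_s:=\mathsf E_s\Delta M_s$, and let $(M',\beta')$ be an independent copy. By Jensen's inequality, the conditional mean increment of $|M_s-M_s'|$ is at least $-|\beta_s|-|\beta_s'|$. On $\{M_s=M_s'\}$ it is at least $\mathsf E_s|\Delta M_s|-|\beta'_s|$.

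Let $w_s(\omega)$ be the probability of the value $M_s(\omega)$. Summing the increments gives

$$\sum_s\mathsf E\big(w_s|\Delta M_s|\big)\le1+2\operatorname{dr}(M).$$

After centering so that $|M|\le1/2$, the increments of $M^2$ give $\sum_s\mathsf E(\Delta M_s)^2\le1/4+\operatorname{dr}(M)$. Moreover, $\mathsf E(1/w_s)\le N_s$. The assertion follows from Hölder's inequality, applied to the sum and the expectation together, because

$$|\Delta M_s|=(w_s|\Delta M_s|)^{1/3}\,(|\Delta M_s|^2)^{1/3}\,(1/w_s)^{1/3}.\qquad\square$$

## 5 The Square Root Law

**Theorem 9** (Square root law)**.** *Let $\mathcal R$ be a version independent, coherent risk functional. For time consistent systems of horizon $T$ in the sense of Definition 3, the following hold.*

*(i) If $\mathcal R=(1-\lambda)\mathbb E+\lambda\operatorname{ess\,sup}$ for some $\lambda\in[0,1]$, then for every $T$ a system of width $2$ represents $\mathcal R$ without error.*

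*(ii) For every $\varepsilon>0$ there is a constant $C=C(\mathcal R,\varepsilon)$ such that, for every $T\ge1$, a system of width at most $C\sqrt T$ approximates $\mathcal R$ within $\varepsilon$.*

*(iii) If $\mathcal R$ is not of the form in (i), there is a constant $c=c(\mathcal R)>0$ with the following property. For every $T\ge3$ there are trees $Y,Y'$ of height $T$, of the same shape and with values in $[0,1]$, such that*

$$\mathcal R(Y)\ge\mathcal R(Y')+c,\qquad\text{but}\qquad V(Y)\le V(Y')-c$$

*for every system $V$ of width $N\le c\sqrt T$.*

*In case (iii), for every fixed $0<\varepsilon<c$, the least width which approximates $\mathcal R$ within $\varepsilon$ is therefore of exact order $\sqrt T$.*

The lower bound rests on an inequality which all narrow systems obey. Let the final stage be a fair variable $I\in\{0,1\}$. The inequality compares noise on the low outcome alone with slightly less noise there and a little noise on the high outcome.

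**Lemma 10** (Comparison lemma)**.** *Let $A:=-I$ and $B:=-\gamma-I$, where $0<\gamma\le1/2$. Let $0<h<1$ and $h':=h/(1+2\gamma)$. If $\kappa:=h(Nn)^{1/3}\le1$, then every system of width $N$ and horizon at least $n+1$ satisfies*

$$V(A^{(h,n)})\le V(B^{(h',n)})+\gamma+C_0\kappa,$$

*where $C_0$ is an absolute constant.*

*Proof.* Fix $i$ and take the dual process for $A^{(h,n)}$, $B$ and $h'$. Put

$$q_s:=-V^{J_s}(A^{(h,n-s)}),\qquad r_s:=-V^{J_s}(B^{(h',n-s)}),\qquad b_s:=|\mathsf E_s\xi_{s+1}|.$$

Lemma 6 and $B\le A$ give $0\le q_s\le1/2$ and $q_s\le r_s\le1$. Moreover, $r_n=q_n+\gamma$.

By homogeneity, Proposition 7(i) says that $q_s\ge\mathsf E_s\big((1-h\xi_{s+1})q_{s+1}\big)$. This and (5) yield

$$\mathsf E_s\Delta q_s\le hb_sq_s+h\,\mathsf E_s|\Delta q_s|,\qquad\mathsf E_s\Delta r_s\ge h'b_sr_s-h\,\mathsf E_s|\Delta r_s|.\tag{6}$$

We first bound the variations. The process $r$ is a submartingale in $[0,1]$. Hence $\operatorname{dr}(r)\le1$, and $h\operatorname{tv}(r)\le3\kappa$ by Lemma 8. Since $hq_s\le2h'r_s$, (6) implies

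$$(\mathsf E_s\Delta q_s)_+\le2\,\mathsf E_s\Delta r_s+2h\,\mathsf E_s|\Delta r_s|+h\,\mathsf E_s|\Delta q_s|.$$

With $x:=h\operatorname{tv}(q)$ it follows that $\operatorname{dr}(q)\le2(8+x)+1$. Lemma 8 now gives $x^3\le\kappa^3(35+4x)^2$. As $\kappa\le1$, this bounds $x$ by an absolute constant, and then by an absolute multiple of $\kappa$.

Next consider $u_s:=r_s-q_s-\gamma$. If $u_s>0$, then $h'r_s\ge h'(q_s+\gamma)\ge hq_s$, because $q_s\le1/2$. Therefore (6) gives, whatever the sign of $u_s$,

$$(u_s)_+\le\mathsf E_s(u_{s+1})_++h\,\mathsf E_s|\Delta q_s|+h\,\mathsf E_s|\Delta r_s|.$$

Since $u_n=0$, we obtain $u_0\le x+3\kappa\le C_0\kappa$. This is the assertion for the index $i$. □

### Proof of the square root law (Theorem 9)

At height $T$ we may replace $V^1$ by any coherent functional which is a nondecreasing function of the vector $V$. This preserves Definition 3. Applied to the system $(\mathbb E,\max)$, it proves (i).

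*Proof of (ii).* For $\beta<1$ put

$$\mathcal R_\beta(Y):=\sup_{\mu\in\mathscr M}\Big\{\int_{[0,\beta]}\mathsf{AV@R}_\alpha(Y)\,\mu(\mathrm d\alpha)+\mu((\beta,1])\operatorname{ess\,sup}Y\Big\}\ \ge\ \mathcal R(Y).$$

We claim that $\mathcal R_\beta\to\mathcal R$ as $\beta\to1$, uniformly over $0\le Y\le1$. Otherwise there are $\varepsilon'>0$, $\beta_k\to1$, variables $Y_k$ and measures $\mu_k\to\mu$ in $\mathscr M$ such that

$$\int_{[0,\beta_k]}g_k\,\mathrm d\mu_k\le\int g_k\,\mathrm d\mu-\varepsilon',\qquad g_k(\alpha):=\operatorname{ess\,sup}Y_k-\mathsf{AV@R}_\alpha(Y_k).$$

Choose $\beta<1$ with $\mu(\{\beta\})=0$ and $\mu((\beta,1))<\varepsilon'/2$. As $0\le g_k\le1$ and $g_k(1)=0$, we get $\int_{[0,\beta]}g_k\,\mathrm d(\mu_k-\mu)\le-\varepsilon'/2$ for large $k$. This contradicts weak convergence, since the $g_k$ are uniformly Lipschitz on $[0,\beta]$.

Now fix $\beta$ with $\mathcal R_\beta-\mathcal R\le\varepsilon/2$ for all $0\le Y\le1$. Take the system of Section 3.2 with $N=\lceil\sqrt T/(2\varepsilon(1-\beta))\rceil$ and add the criterion $\max$. At height $T$, define $V^1$ by the formula for $\mathcal R_\beta$, with $H_X(1-\alpha)/(1-\alpha)$ in place of $\mathsf{AV@R}_\alpha(X)$. Proposition 5 completes the proof. □

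*Proof of (iii).* **Step 1: a reference loss.** Let $\lambda$ be the limit of $\mathcal R(\mathbb 1_E)$ as $P(E)\downarrow0$, and put $\mathcal R^\lambda:=(1-\lambda)\mathbb E+\lambda\operatorname{ess\,sup}$.

By (2) and (3), conditional expectations do not increase $\mathcal R$. Condition a simple variable $Y$ on $\{E,E^c\}$, where $E\subset\{Y=\max Y\}$, and let $P(E)\downarrow0$. This gives $\mathcal R(Y)\ge\mathcal R^\lambda(Y)$. Both functionals are continuous in the supremum norm, and they are different. Hence there is a simple $Y_0$, normalized to have minimum $0$ and maximum $1$, with

$$g:=\mathcal R(Y_0)-\mathcal R^\lambda(Y_0)\in(0,1].$$

Fix $0<\eta\le g/64$ so small that $\mathcal R(\mathbb 1_E)\le\lambda+g/4$ for $P(E)=3\eta$. Put $\mathcal J:=[3\eta,1-3\eta]$.

**Step 2: intermediate levels carry weight.** Consider any $X$ with distribution

$$(1-2\eta)\operatorname{law}(Y_0)+\eta\,\delta_{1+3\eta}+\eta\,\nu,\tag{7}$$

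where $\nu$ is a probability measure on $[-4\eta,1+3\eta]$. For $\alpha\in\mathcal J$, its $\alpha$-quantiles lie in $[0,1]$. We claim that every $\mu$ which attains $\mathcal R(X)$ in (3) satisfies

$$\mu(\mathcal J)\ge g/2.\tag{8}$$

Indeed, (2) applied to the nonnegative variable $X+4\eta$ gives $\mathsf{AV@R}_\alpha(X+4\eta)\ge(1-2\eta)\mathsf{AV@R}_\alpha(Y_0)$. Hence $\mathcal R(X)\ge\mathcal R(Y_0)-6\eta$.

In the other direction, the range of $X$ has length at most $2$. For $\alpha<3\eta$ we thus have $\mathsf{AV@R}_\alpha(X)\le\mathbb EX+2\alpha\le\mathbb EY_0+10\eta$. For all other levels, $\mathsf{AV@R}_\alpha(X)\le1+3\eta$. Further, (3) applied to $\mathbb 1_E$ gives $\mu((1-3\eta,1])\le\lambda+g/4$. Consequently

$$\mathcal R(X)\le\mathcal R^\lambda(Y_0)+g/4+\mu(\mathcal J)+10\eta.$$

The two bounds imply (8).

**Step 3: the two losses.** Put $n:=T-2$, $\gamma:=\eta g/16$, $h:=\sigma/\sqrt n$ and $h':=h/(1+2\gamma)$. The number $\sigma\in(0,1/2]$ is fixed below. Let

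$$S:=\prod_{s\le n}(1-h\xi_s),\qquad S':=\prod_{s\le n}(1-h'\xi_s).$$

Let $\hat S$ be the first product, stopped when it first exceeds $2$, and let $\hat S':=\min\{S',2\}$. Note that $\hat S\le3$.

Let $L$ be independent of the coins and of $I$. Its density $f$ equals $1/(1+\eta)$ on $[0,1]$ and falls linearly to zero at $-\eta$ and at $1+\eta$. Define $Y$ and $Y'$ by (7), where $\nu$ is the law of

$$L+\eta-\eta\hat SI\qquad\text{and of}\qquad L+\eta+\eta\gamma-\eta\hat S'(\gamma+I),\tag{9}$$

respectively. On $\{I=1\}$ these variables equal $L+\eta(1-\hat S)$ and $L+\eta(1+\gamma)(1-\hat S')$. On $\{I=0\}$ they equal $L+\eta$ and $L+\eta+\eta\gamma(1-\hat S')$.

The constants in the following $O$-terms depend only on $\eta$, and in particular not on $n$. For $k\le4$ we have $\mathbb ES^k=1+\binom k2\sigma^2+O(\sigma^4)$. Hence $\mathbb E(1-S)^2=\sigma^2+O(\sigma^4)$ and $\mathbb E(1-S)^4=O(\sigma^4)$, and likewise for $S'$ with $\sigma/(1+2\gamma)$. Stopping and truncating do not increase these fourth moments, and they act only on events of probability $O(\sigma^4)$. They therefore change the first two moments of $1-S$ and $1-S'$ by $O(\sigma^4)$. The third absolute moments are $O(\sigma^3)$.

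The function $x\mapsto\mathbb E(L+x-t)_+$ has the Lipschitz second derivative $f(t-x)$. Taylor's formula gives, uniformly in $t$ and with $\theta:=\eta^3/4$,

$$\begin{aligned}\mathbb E(Y'-t)_+-\mathbb E(Y-t)_+&=\theta\sigma^2\Big[\frac{(1+\gamma)^2f(t)+\gamma^2f(t-\eta)}{(1+2\gamma)^2}-f(t)\Big]+O(\sigma^3)\\&\le\theta\sigma^2\big[\gamma^2-\gamma f(t)/2\big]+O(\sigma^3).\end{aligned}$$

For $\alpha\ge1-\eta$ both Average Values-at-Risk equal $1+3\eta$. For smaller $\alpha$, insert the minimizer of (2) for $Y$ into (2) for $Y'$. Since $f\ge1/2$ on $[0,1]$, we obtain, uniformly in $\alpha\in[0,1]$,

$$\mathsf{AV@R}_\alpha(Y')-\mathsf{AV@R}_\alpha(Y)\le\theta\sigma^2\Big[\frac{\gamma^2}\eta-\frac\gamma4\mathbb 1_{\mathcal J}(\alpha)\Big]+O(\sigma^3).$$

Integrate with a measure which attains $\mathcal R(Y')$. By (8) and the choice of $\gamma$,

$$\mathcal R(Y')-\mathcal R(Y)\le-\theta\sigma^2\gamma g/16+O(\sigma^3).$$

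We can thus fix $\sigma$ and $\Gamma\in(0,1]$, both independent of $T$, such that $\mathcal R(Y)\ge\mathcal R(Y')+2\Gamma$. Finally, round $L$ to a finite subset of $[-\eta,1+\eta]$, with error at most $\Gamma/2$. A gap of at least $\Gamma$ remains.

**Step 4: narrow systems reverse the ranking.** Realize $Y$ and $Y'$ as trees of height $T$. The first stage selects a value of $Y_0$, the value $1+3\eta$, or a value of $L$. In each case a coin tree of length $n$ follows. It is constant in the first two cases and given by (9) in the third.

The tree $-\hat SI$ is the average of the copies of $A^{(h,n)}=-SI$ obtained by flipping coins after the stopping time. Also, $B^{(h',n)}\le-\hat S'(\gamma+I)$. Lemmas 6 and 10 therefore give

$$V(-\hat SI)\le V\big(\gamma-\hat S'(\gamma+I)\big)+C_0\kappa,\qquad\kappa=\sigma(N/\sqrt n)^{1/3},$$

provided that $\kappa\le1$. Time consistency at the root yields $V(Y)\le V(Y')+C_0\kappa$.

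Since $T\le3n$, a sufficiently small $c$ ensures that $\kappa\le1$ and $C_0\kappa\le\Gamma/3$ whenever $N\le c\sqrt T$. Replace $Y'$ by $Y'+2\Gamma/3$. Then both asserted inequalities hold with margin $\Gamma/3$. All values lie in an interval of length $4$. Mapping it affinely onto $[0,1]$ and taking $c\le\Gamma/12$ completes the proof. □

The pair $Y,Y'$ does not depend on the system. Combining many narrow systems is therefore of no help.

**Corollary 11.** *Let $\mathcal R$ and $c$ be as in Theorem 9(iii), and let $T\ge\max\{3,c^{-2}\}$. Consider any collection, finite or not, of nested compositions of version independent, coherent functionals (one for each stage). Every nondecreasing function of their values differs from $\mathcal R$ by at least $c/2$ on some tree of height $T$ with values in $[0,1]$.*

*Proof.* Each composition is a system of width one, so it prefers $Y$ to $Y'$. Hence the function is no larger at $Y$ than at $Y'$, whereas $\mathcal R(Y)\ge\mathcal R(Y')+c$. □

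## 6 Time Consistent Decisions under the Average Value-at-Risk

For the Average Value-at-Risk we can also determine the dependence on the accuracy.

**Theorem 12.** *Let $0<\alpha<1$, $T\ge2$ and $N\ge1$. Consider time consistent systems of width $N$ and horizon $T$.*

*(i) Some system approximates $\mathsf{AV@R}_\alpha$ within $\min\{1,\sqrt T/(4(1-\alpha)N)\}$.*

*(ii) For every system there are trees $Y,Y'$ of height $T$, of the same shape and with values in $[0,1]$, such that $V(Y)\le V(Y')$, but*

$$\mathsf{AV@R}_\alpha(Y)\ge\mathsf{AV@R}_\alpha(Y')+c\,\alpha\min\{1,\sqrt T/N\}.$$

*Here $c>0$ is an absolute constant.*

*For fixed $\alpha$, the least approximation error is thus of exact order $\min\{1,\sqrt T/N\}$.*

*Proof.* For (i), take the system of Section 3.2 with $V^1(X)=H_X(1-\alpha)/(1-\alpha)$ at height $T$, and apply Proposition 5.

For (ii), let $\varepsilon\le1/2$ be a small absolute constant, fixed below. All $O$-terms have absolute constants. If $T-2\ge2^{26}$, put $m:=\lfloor\sqrt{T-2}\rfloor$ and $n:=m^2$. Otherwise put $m:=1$ and $n:=0$. Let $\ell$ be the least integer exceeding $\max\{\varepsilon^{-3},2^{12}N/m\}$, and put

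$$\delta:=\frac1{4\ell},\qquad h:=\frac\delta{\varepsilon m},\qquad d:=4\ell m.$$

Once $\varepsilon$ is fixed, $\delta$ is at least an absolute multiple of $\min\{1,\sqrt T/N\}$.

**Step 1: a window with few criteria.** Let the final stage $B$ take the values $-(2k-1)/d$, $k=1,\dots,d$. For a multiple $y\in(0,1)$ of $1/d$, let $\mathbb 1_y$ be the indicator of the first $yd$ leaves. The average of $B$ is $-y$ on these leaves and $-1-y$ on the others. By Lemma 6, $V(\mathbb 1_y)\le V(B)+1+y$ and $V(\mathbb 1_y)\le1$. With $\rho_j:=-V^j(B)$ this reads

$$V^j(\mathbb 1_y)\le1-\tfrac12(\rho_j-y)-\tfrac12|\rho_j-y|.\tag{10}$$

The interval $(1/4,3/4)$ contains $\ell$ disjoint windows $(p-\delta,p+\delta)$. If $n=0$, choose one which contains no $\rho_j$, as is possible since $\ell>N$. If $n>0$, let $N_s$ count the indices $j$ for which $-V^j(B^{(h,n-s)})$ lies in the window. Choose a window with

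$$\sum_{s<n}N_s\le nN/\ell.\tag{11}$$

Let $W_s$ be the walk $(\xi_1+\dots+\xi_s)/m$, stopped at the time $\tau$ when it reaches $\pm1$. Let $A$ be the coin tree of length $n$ with final stage $\mathbb 1_{p+\delta W_n}$. We claim that

$$V(A)\le V(A'),\qquad A':=1+\tfrac12\big(B^{(h,n)}+p\big)-\varepsilon\delta.\tag{12}$$

For $n=0$ this follows from (10). So let $n>0$, and suppose that (12) fails for an index $i$.

**Step 2: the dual process has to follow the walk.** Take the process of Proposition 7. Then $0\le r_s\le1$, and $K_s:=(r_s-p)/\delta$ is a submartingale. Put $D:=\operatorname{dr}(K)=\mathsf EK_n-K_0$. Proposition 7(i), inequality (10) and the failure of (12) give

$$D+\mathsf E|K_n-W_n|\le\mathsf EW_n+2\varepsilon.\tag{13}$$

In particular, $D\le2$ and $\mathsf E|K_n|\le3$. By (5),

$$\frac1m\sum_s\mathsf E\big|\mathsf E_s(\xi_{s+1}r_{s+1})\big|\le2\varepsilon.\tag{14}$$

Let $U_s$ be either $W_s$ or $W_s^2-(s\wedge\tau)/m^2$. Then $U_0=0$ and $|U_s|\le1$. Its increment $\Delta U_s$ is $\xi_{s+1}$ times a factor which is known at time $s$ and bounded by $2/m$ in absolute value. From $\Delta(Ur)_s=U_s\Delta r_s+r_{s+1}\Delta U_s$ and (14) we get $|\mathsf EU_nr_n|\le2\delta+4\varepsilon$. Since $\mathsf E|r_n-p|\le3\delta$ and $p\ge1/4$, it follows that $\mathsf EU_n=O(\varepsilon)$.

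Insert the first choice of $U$ into (13). For the second, use $W_n^2+(n\wedge\tau)/m^2\ge1$. We obtain

$$\mathsf EW_n=O(\varepsilon),\qquad D+\mathsf E|K_n-W_n|=O(\varepsilon),\qquad\mathsf EW_n^2\ge\tfrac12-O(\varepsilon).\tag{15}$$

**Step 3: the window has too few values for this.** Let

$$\psi_s:=K_s-(K_s-1)_++(-1-K_s)_+$$

be the projection of $K_s$ onto $[-1,1]$. For a nonnegative, convex, $1$-Lipschitz function $\phi$, Jensen's inequality gives $\mathsf E_s\Delta\phi(K)_s\ge-\mathsf E_s\Delta K_s$. Hence $\operatorname{dr}(\phi(K))\le\mathsf E\phi(K_n)+2D$. By (15),

$$\operatorname{dr}(\psi)\le5D+\mathsf E(|K_n|-1)_+=O(\varepsilon).$$

As $|\psi_n-W_n|\le|K_n-W_n|$, (15) also gives $\mathsf E(1+\psi_n)W_n\ge1/2-O(\varepsilon)$. Expanding the increments of this product yields

$$\tfrac12-O(\varepsilon)\le\operatorname{dr}(\psi)+\frac{\operatorname{tv}(\psi)}m+\frac1m\sum_s\mathsf E\big[(1+\psi_s)\,|\mathsf E_s\xi_{s+1}|\big].\tag{16}$$

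To bound the last term, note that $1+\psi_s\le8r_s$, since $\psi_s>-1$ forces $r_s>1/4$. Further,

$$r_s|\mathsf E_s\xi_{s+1}|\le|\mathsf E_s(\xi_{s+1}r_{s+1})|+\mathsf E_s|\Delta r_s|.$$

The Cauchy–Schwarz inequality and the increments of $(r-p)^2$ give

$$\big(\operatorname{tv}(r)/m\big)^2\le\sum_s\mathsf E(\Delta r_s)^2\le\mathsf E(r_n-p)^2+2\delta D\le7\delta.$$

Together with (14), this shows that the last term in (16) is $O(\varepsilon)$.

We now fix $\varepsilon$ so small that these estimates imply $\operatorname{dr}(\psi)\le1$ and $\operatorname{tv}(\psi)\ge m/4$. The variable $\psi_s$ takes at most $N_s+2$ values. Lemma 8 for $\psi/2$ and (11) give

$$(m/8)^3\le4m^2(N/\ell+2),\qquad\text{that is,}\qquad m\le2^{11}N/\ell+2^{12}.$$

This is impossible, because $m\ge2^{13}$ and $\ell>2^{12}N/m$. Thus (12) holds.

**Step 4: the two losses.** Put $q:=\min\{\alpha,1-\alpha\}$. The first stage of $Y$ leads to $A$ with probability $q$, to the constant $1$ with probability $1-\alpha-qp$, and to the constant $0$ otherwise. Define $Y'$ in the same way, with $\max\{A',0\}$ in place of $A$. Prefix deterministic stages to reach height $T$.

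By (12), $V(Y)\le V(Y')$. Since $P(Y=1)=1-\alpha$, we have $\mathsf{AV@R}_\alpha(Y)=1$.

For $Y'$, use (2) with $t:=1-p/2-\varepsilon\delta\in(0,1)$. Write $S:=\prod_{s\le n}(1-h\xi_s)$, so that $A'-t=p+SB/2$. By Jensen's inequality and $\delta\le\varepsilon^3/4$,

$$\mathbb E(A'-t)_+\le\mathbb E\int_0^1(p-Su)_+\,\mathrm du\le\frac{p^2}2\,\mathbb E\frac1S=\frac{p^2}2(1-h^2)^{-n}\le\frac{p^2}2(1+\varepsilon\delta).$$

Consequently

$$(1-\alpha)\mathsf{AV@R}_\alpha(Y')\le(1-\alpha)t+(1-\alpha-qp)(1-t)+\frac{qp^2}2(1+\varepsilon\delta)\le1-\alpha-\frac{qp\,\varepsilon\delta}2.$$

As $q\ge\alpha(1-\alpha)$, the gap is at least $\alpha\varepsilon\delta/8$. Both trees have values in $[0,2]$, and halving them completes the proof. □

*Remark* 13. Coherence of the criteria cannot be dropped. The numbers $\mathbb E(Y-j/N)_+$, $j=1,\dots,N$, have properties (ii) and (iii) of Definition 3. By (2) they determine the Average Value-at-Risk of a loss in $[0,1]$ within $1/N$, for every horizon. This is the mechanism behind the threshold method of Bäuerle and Ott [2]. These criteria are neither translation equivariant nor homogeneous.

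## 7 Summary and Outlook

For version independent, coherent objectives, the number of coherent criteria needed for time consistency at small fixed accuracy shows only two kinds of behavior. It is at most two for mixtures of the expectation and the essential supremum. For all other objectives it grows like $\sqrt T$. Changing the level of the Average Value-at-Risk, as proposed by Pflug and Pichler, attains this order. For the Average Value-at-Risk itself it is also optimal in its dependence on the accuracy.

Two questions remain open. Our criteria treat equal subtrees alike, and we do not know the required width if they may also depend on the position of the node. The lower bounds also use positive homogeneity. Without it the entropic risk functionals become admissible criteria, and the class of objectives which can be ranked reliably with boundedly many criteria remains to be determined.
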